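\documentclass[11pt,a4paper]{article}
\usepackage{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\bigO}{\mathcal{O}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\pmax}{p_{\max}}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\tg}{tag}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{property}[theorem]{Property}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}

\title{Subexponential-time Classical Algorithms for Scheduling Problems with Short Horizons and Moderate-size Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
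Dynamic programming across the subsets solves many single-machine scheduling problems with $n$ jobs in time $\bigO^*(2^n)$. Grange et al.\ lowered the base to $1.728$ with a quantum algorithm. We give classical algorithms that run in time $2^{o(n)}$, assuming that all numbers have $\bigO(n^{1-\gamma})$ bits for a fixed $\gamma>0$. The first is a bounded-error algorithm for unit jobs with arbitrary precedence constraints and arbitrary position-dependent costs. It solves $1|prec|\sum C_j$. It also solves $1|prec|\sum w_jC_j$ when $\sum p_j$ or $\sum w_j$ is $\bigO(n)$. The second is a deterministic algorithm for independent jobs with arbitrary cost functions and a horizon of $n^{1+o(1)}$ slots. For processing times at most $n^{o(1)}$, it solves total weighted tardiness and the deadline and release date problems of Grange et al. We show that extending it to all polynomial horizons would give a subexponential algorithm for Set Cover with polynomially many sets.

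\medskip
\noindent\textbf{keywords:} Discrete Optimization, Scheduling, Dynamic Programming, Subexponential algorithms
\end{abstract}

\section{Introduction}

The worst-case advantage of quantum computers for exact sequencing rests on the algorithm of \citet{Ambainis}, which turns an $\bigO^*(2^n)$ dynamic program into an $\bigO^*(1.728^n)$ quantum algorithm. As usual, $\bigO^*$ hides polynomial factors. \citet{Grange} carried this speed-up over to scheduling, in most cases with an extra pseudo-polynomial factor. They also asked whether a general classical method could go below $2^n$ for these problems.

Since then, \citet{OpenAI} and \citet{Anthropic} have given $2^{o(n)}$-time algorithms for 3-SAT; see also \citet{Gaspers}. Subexponential algorithms followed for Hamiltonicity and for Set Cover with sets of size $o(\sqrt{\log n})$ \citep{KKN}, and for Bandwidth and Pathwidth \citep{Tan}. These results do not directly settle scheduling problems. A sequence of $n$ jobs takes $\Theta(n\log n)$ bits to write, and its cost depends on the exact position of every job.

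\paragraph{Scheduling problems and DPAS.}
We use the standard three-field notation. Job $j\in[n]$ has a positive integer processing time $p_j$, and possibly a weight $w_j$, a release date $r_j$, a due date or a deadline $\tilde d_j$. Its completion time is $C_j$. Dynamic Programming Across the Subsets (DPAS) minimizes $\sum_j\phi_j(C_j)$ over all permutations through the recurrence
\begin{equation}\label{eq:dpas}
\mathrm{OPT}[J]=\min_{j\in J}\Bigl\{\mathrm{OPT}[J\setminus\{j\}]+\phi_j\Bigl(\sum_{k\in J}p_k\Bigr)\Bigr\}.
\end{equation}
Precedence constraints simply restrict the choice of $j$. \citet{Woeginger} asked whether $1|prec|\sum C_j$ can be solved in time $\bigO^*(c^n)$ with $c<2$. \citet{Cygan} answered positively, with $c$ extremely close to $2$. We know of no earlier subexponential algorithm for this problem.

\paragraph{Our contributions.}
Throughout the paper, $\gamma\in(0,1)$ is fixed, and a number is \emph{moderate} if it is $+\infty$ or a nonnegative integer with $\bigO(n^{1-\gamma})$ bits. Logarithms are binary, and $\log^{(i)}$ is the $i$-fold logarithm. Our main result concerns precedence constraints.

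\begin{theorem}\label{thm:prec}
Consider $n$ jobs with arbitrary precedence constraints and moderate costs $c_j(t)$, for $j,t\in[n]$. A bounded-error classical algorithm minimizes $\sum_j c_j(\pi(j))$ over all bijections $\pi:[n]\to[n]$ that respect the constraints, in time
\[
2^{\bigO(n\log^{(4)}n/\log^{(3)}n)}=2^{o(n)}.
\]
\end{theorem}

Without precedence constraints, the horizon may be longer and no randomness is needed.

\begin{theorem}\label{thm:free}
Consider $n$ jobs and at most $nD$ time slots, where $1\le D\le n/\log n$. Each job has a moderate cost for each nonempty interval of slots. Let $\theta=\sqrt{\log(D\log n)/\log n}$. A deterministic algorithm finds a cheapest assignment of pairwise disjoint intervals to the jobs in time $2^{\bigO(n\theta\log^2(2/\theta))}$. This is $2^{o(n)}$ whenever $D=n^{o(1)}$.
\end{theorem}

In particular, recurrence~\eqref{eq:dpas} can be evaluated in time $2^{o(n)}$ for all moderate functions $\phi_j$ when $\sum p_j\le n^{1+o(1)}$. Table~\ref{tab} lists the consequences for the single-machine problems of \citet{Grange}. The results are asymptotic, and the algorithms are not meant to be practical.

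\begin{table}[ht]
\small\centering
\begin{tabular}{||c c c||}
\hline
Problem & We obtain classical time $2^{o(n)}$ when & Algorithm\\[0.5ex]
\hline\hline
$1|prec|\sum C_j$ & no further condition & bounded-error\\
$1|prec|\sum w_jC_j$ & $\min(\sum p_j,\sum w_j)=\bigO(n)$ & bounded-error\\
$1|\tilde d_j|\sum w_jC_j$, \ $1||\sum w_jT_j$ & $\sum p_j\le n^{1+o(1)}$ & deterministic\\
$1|r_j|\sum w_jU_j$, \ $1|r_j|\sum w_jC_j$ & $\pmax\le n^{o(1)}$ & deterministic\\
\hline
\end{tabular}
\caption{Results for moderate data with positive integer $p_j$ and $w_j$. In every row, the quantum bound of \citet{Grange} has exponential part $1.728^n$.}
\label{tab}
\end{table}

Our proofs are complete and do not assume the recent satisfiability results. They do borrow ideas from three sources.
\begin{itemize}
\item Lemma~\ref{lem:count} replaces a translation of the hypercube by short translations plus a low-rank correction. This device comes from \citet{OpenAI}, which we know through the summary of \citet[Remark~9]{Gaspers}. We formulate it for exact covers with lists of different lengths.
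\item Lemma~\ref{lem:cont} is the container method of \citet{KKN}. For bounded processing times and polynomial costs, subexponential time for~\eqref{eq:dpas} already follows from the weighted Set Cover algorithm of \citet{Gaspers}. Used directly, that route stops at polylogarithmic processing times.
\item \citet{Tan}, building on Tandon's work on counting linear extensions, finds orderings that spell a prescribed word over a polylogarithmic alphabet. This is the closest result to Theorem~\ref{thm:prec}. From it we take the degree reduction, the use of dyadic intervals described relative to a reference, and the combination of sparse tests with truncated inclusion--exclusion.
\end{itemize}
With a small alphabet, jobs that share a letter and an interval are interchangeable. With arbitrary costs they are not. The new ingredient behind Theorem~\ref{thm:prec} is a choice of two scales at which almost every job is either nearly free or tied to many nearby jobs. We enforce distinct positions differently for the two kinds of jobs.

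\paragraph{Structure of the paper.}
Section~\ref{sec:tools} presents two tools. Section~\ref{sec:free} proves Theorem~\ref{thm:free}, and Section~\ref{sec:prec} proves Theorem~\ref{thm:prec}. Section~\ref{sec:app} derives Table~\ref{tab}, treats job shops and discusses longer horizons. Appendix~\ref{app} collects standard bounds. We assume that $n$ is large. To \emph{guess} an object means to try all its possible values. We compute optimal values; schedules are then recovered by setting costs to $+\infty$ one at a time.

\section{Containers and exact covers}\label{sec:tools}

\subsection{Containers for partial schedules}

Let $\Omega$ be a set of items with finite moderate costs. Let $\Pcal$ be a downward-closed family of subsets of $\Omega$, recognizable in polynomial time. The cost of a member is the sum of the costs of its items. Each $S\in\Pcal$ has a \emph{signature} $\sig(S)$, which determines $|S|$.

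\begin{property}[Exchange]\label{prop:ex}
Let $T\subseteq S\in\Pcal$ and $T'\in\Pcal$ with $\sig(T')=\sig(T)$. Then $(S\setminus T)\cup T'$ belongs to $\Pcal$ and has signature $\sig(S)$.
\end{property}

\begin{lemma}[after \citealp{KKN}]\label{lem:cont}
Assume Property~\ref{prop:ex}. Suppose that the members of size at most $\ell$ have fewer than $d^\ell$ signatures. Suppose also that, for any integer item weights, a lightest member with such a signature can be found in $\tau$ operations. Then, in time $\tau d^{2\ell}(n|\Omega|)^{\bigO(1)}$, we can list fewer than $d^\ell$ subsets of $\Omega$, called \emph{containers}, each of size at most $2\ell d$. For every signature, some cheapest member with that signature lies in a container.
\end{lemma}

\begin{proof}
Multiply the costs by $2^{|\Omega|}$ and add $2^{i-1}$ to the $i$-th item. Each signature now has a unique lightest member, which is also cheapest. Let $\Scal$ be the family of these members. By Property~\ref{prop:ex}, it is downward closed. It has fewer than $d^\ell$ members of size at most $\ell$, and we can list them by adding one item at a time.

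Fix $S\in\Scal$ and start with $F=R=\emptyset$. An item $u\notin F\cup R$ is \emph{active} if $F\cup\{u\}\in\Scal$. A \emph{candidate} is a member of $\Scal$ of size at most $\ell$ that contains $F$ and avoids $R$. While more than $\ell d$ items are active, take the first active item that lies in the fewest candidates. Put it in $F$ if it belongs to $S$, and in $R$ otherwise.

Each addition to $F$ divides the number of candidates by more than $d$. As $F$ is itself a candidate, $|F|$ never reaches $\ell$. At the end, $F$ and the active items form a set of size at most $2\ell d$ that contains $S$. The procedure behaves identically on $S$ and on the final set $F$. It therefore suffices to run it on the members of $\Scal$ of size less than $\ell$.
\end{proof}

\subsection{Counting exact covers with short lists}

\begin{definition}[Token system]
A token system has two disjoint sets of tokens, $U$ and $U_0$, and $K=2^s$ \emph{agents}. Each agent has a list of \emph{options}. An option is a set of tokens with an integer weight. Consider all ways to choose one option per agent so that the chosen sets partition $U\cup U_0$. The \emph{value} of the system is the sum, over these choices, of the product of the weights.
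\end{definition}

Let $N=|U|$. For $u\in U$, let $D_u\ge1$ be the number of agents with an option containing $u$; if there is no such agent, the value is zero.

\begin{lemma}\label{lem:count}
Suppose that $4\le K\le N^{1/5}$ and that every option has at most $\Lambda N/K$ tokens in $U$, where $\Lambda\ge1$. Let $\eta\le1/2$ satisfy
\begin{equation}\label{eq:eta}
\sum_{u\in U}\sqrt{\log(\Lambda sD_u)/s}\;\le\;\eta N .
\end{equation}
Then the value can be computed deterministically in time $2^{\bigO(|U_0|+\eta N\log^2(1/\eta))}$ times a polynomial in the size of the system.
\end{lemma}

\begin{proof}
Replace every token by two consecutive copies, which doubles $N$ and $|U_0|$. Let $V$ be the rational vector space with basis $(e_u)_{u\in U\cup U_0}$. In its exterior algebra, consider
\begin{equation}\label{eq:wedge}
\bigwedge_{A}\Bigl(\sum_{\text{options }S\text{ of }A}\mathrm{weight}(S)\bigwedge_{u\in S}e_u\Bigr).
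\end{equation}
Tokens come in consecutive pairs, so the factors commute and every partition has sign $+1$. Hence the top coefficient of~\eqref{eq:wedge} is the value. We rewrite each $e_u$ so that a dynamic program across the subsets needs few states.

\emph{Step 1: homes.} Identify the agents with $\F_2^s$, with the Hamming distance. For $0\le i\le s$, let $U^i=\{u\in U:\lceil\log D_u\rceil=i\}$. Let $E_A^i$ be the set of tokens of $U^i$ that occur in options of $A$. Put $\mu_i=\Lambda s^22^iN/K^2$, and call $A$ \emph{$i$-heavy} if $|E_A^i|>K\mu_i$. Since $\sum_A|E_A^i|\le2^iN$, at most $K/(\Lambda s^2)$ agents are $i$-heavy. In any choice of options, the agents that are heavy for some $i$ thus take at most $2N/s$ tokens of $U$, counted with multiplicity.

We give each $u\in U$ a \emph{home} in $\F_2^s$, with two requirements. Each home has at most $2N/K$ tokens. Each home has at most $2\mu_i$ tokens of $E_A^i$, unless $A$ is $i$-heavy. For pairwise independent uniform homes, Chebyshev's inequality bounds the failure probability by $K^2/N+(s+1)K^4/(s^2N)<1$. We find suitable homes by searching a pairwise independent family of polynomial size.

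\emph{Step 2: short translations.} Let $g:\F_2^s\to V$, $z\in\F_2^s$ and $d\in\mathbb N$. Write $g(B)=\sum_y\chi_y(B)\hat g(y)$, where $\chi_y(B)=(-1)^{y\cdot B}$. Let $x(y)$ count the coordinates at which $y$ and $z$ both equal $1$. Call $y$ \emph{atypical} if $\bigl|x(y)-|z|/2\bigr|>d$. By Hoeffding's inequality, at most $2K\exp(-2d^2/s)$ vectors are atypical.

Take a polynomial $P$ of degree at most $2d$ with $P(x)=(-1)^x$ for all integers $x$ within distance $d$ of $|z|/2$. The function $P(x(y))$ has degree at most $2d$ in the bits of $y$. It therefore equals $\sum_{|w|\le2d}\alpha_w\chi_y(w)$ for some rationals $\alpha_w$. For every $A$,
\begin{equation}\label{eq:rigid}
g(A+z)-\sum_{|w|\le2d}\alpha_w\,g(A+w)=\sum_{y\text{ atypical}}\chi_y(A)\bigl(\chi_y(z)-P(x(y))\bigr)\hat g(y).
\end{equation}

We apply this to one function $g$ for each triple $(i,z,a)$ with $1\le a\le2\mu_i$. Set $g(B)=e_u$ if the agent $B+z$ is not $i$-heavy and $u$ is the $a$-th token of $E^i_{B+z}$ with home $B$. Otherwise set $g(B)=0$. We take $d=d_i=\lceil2\sqrt{s\log(\Lambda s2^i)}\rceil$. Let $R$ be the span of all the resulting vectors $\hat g(y)$ with $y$ atypical, and let $f_1,\dots,f_\rho$ be a basis of $R$. Then
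\[
\rho\le\sum_{i=0}^s 2\mu_iK\cdot2K(\Lambda s2^i)^{-8}\le N/s .
\]
If $A$ is not $i$-heavy and $u\in E_A^i$, then $e_u=g(A+z)$ for one of these triples. By~\eqref{eq:rigid}, $e_u$ is a combination of the $f_k$ and of vectors $e_v$, where $v\in U^i$ has its home within distance $2d_i$ of $A$. We substitute this expression in the factor of $A$ in~\eqref{eq:wedge}. All other occurrences, including those of $U_0$, stay unchanged.

\emph{Step 3: profiles.} Expand the new product. In each term, every agent picks some vectors $e_v$ and $f_k$. A term can contribute only if it picks $N+|U_0|$ vectors and none twice. At most $\rho$ of them are $f_k$, so at most $\rho$ tokens are never picked.

For such a term and $j\in[s]$, let $c_j$ count the picked tokens $v\in U$ whose home differs in coordinate $j$ from the agent that picked $v$. We call $c=(c_1,\dots,c_s)$ the \emph{profile}. A token of $U^i$ adds at most $2d_i$ to $\sum_jc_j$, unless a heavy agent picked it, in which case it adds at most $s$. Therefore
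\begin{equation}\label{eq:profile}
\sum_jc_j\le2N+\sum_i2d_i|U^i|=\bigO(\eta sN).
\end{equation}

\emph{Step 4: dynamic programming.} We sum the terms separately for each profile $c$ that satisfies~\eqref{eq:profile}. Let $h=\lceil\log(1/\eta)\rceil$. We have $h\le s$ because $\eta\ge s^{-1/2}$. The $h$ smallest entries of $c$ sum to $\bigO(h\eta N)$. Divide $\F_2^s$ into $2^h$ groups according to these $h$ coordinates. Each group is home to at most $2\eta N$ tokens.

Multiply the factors group by group, and each option one token at a time. A state records the set $X$ of picked tokens, the set $Y$ of picked $f_k$ and the partial profile. The table stores the coefficient of $e_X\wedge f_Y$ for each state.

Consider a contributing term with profile $c$ while some group is being processed. Compare $X\cap U$ with the set of tokens whose homes lie in earlier groups. A token in their symmetric difference has its home in the current group, or is never picked, or is picked from outside the group of its home. There are $\bigO(h\eta N)$ such tokens. We may thus discard all states that exceed this bound, which leaves
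\[
2^{|U_0|+\rho}\,(N+1)^s\,2^{\bigO(h\eta N\log(1/\eta))}=2^{\bigO(|U_0|+\eta N\log^2(1/\eta))}
\]
states. At the end, we keep the states with profile $c$ and $|X|+|Y|=N+|U_0|$. We multiply their entries by $\det(e_X,f_Y)$ and add. All numbers have polynomial length.
\end{proof}

\section{DPAS without precedence constraints}\label{sec:free}

\subsection{A scheduling example}

Consider $1||\sum w_jT_j$, with $\sum p_j$ unit slots. If job $j$ receives the interval of $p_j$ slots that ends at time $t$, it pays its weighted tardiness at $t$. It pays $+\infty$ for any interval of another length. This is an instance of Theorem~\ref{thm:free}.

We would like each agent to manage one part of the horizon, with the jobs as tokens. A priori every agent could take every job, and Lemma~\ref{lem:count} would give nothing. Containers shorten the lists.

\subsection{Algorithm for the general formulation}

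\begin{proof}[Proof of Theorem~\ref{thm:free}]
Let $\Omega$ be the set of pairs (job, interval) of finite cost. Let $\Pcal$ consist of the sets of pairs with distinct jobs and disjoint intervals. The signature of a member is its set of jobs together with its set of intervals. Property~\ref{prop:ex} holds, and finding a lightest member with a given signature is an assignment problem.

A set of disjoint intervals is determined by its set of first slots and its set of last slots. With $\ell=\lceil n/\log^2n\rceil$, the members of size at most $\ell$ thus have at most $(en/\ell)^\ell(enD/\ell)^{2\ell}$ signatures. We apply Lemma~\ref{lem:cont} with $d=21D^2\log^6n$. In time $2^{\bigO(n/\log n)}$, it gives containers of size $\bigO(nD^2\log^4n)$, one of which contains an optimal schedule.

Let $s=\lfloor\gamma(\log n)/5\rfloor$ and $K=2^s$. We guess the container. We also guess $K$ consecutive ranges of slots that split the optimal schedule into parts of at most $\lceil n/K\rceil$ jobs, and the cost of each part. The ranges and costs have $2^{\bigO(n^{1-4\gamma/5})}$ possible values.

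Each range is an agent, $U$ is the set of jobs, and $U_0=\emptyset$. Consider the partial schedules of at most $\lceil n/K\rceil$ jobs that lie in the container, fit in the range and respect its guessed cost. Their job sets, with weight $1$, are the options of the agent. They can be listed in time $2^{\bigO((n/K)\log n)}$. The optimum is the least total guessed cost for which the value of the system is positive.

A pair of the container lies in at most one range, so the average of $D_u$ is $\bigO(D^2\log^4n)$. By concavity, \eqref{eq:eta} holds with $\Lambda=2$ and some $\eta=\Theta(\theta)$. If $\eta\le1/2$, Lemma~\ref{lem:count} gives the stated time. Otherwise $\theta=\Omega(1)$, and the usual dynamic program over subsets and slots suffices.
\end{proof}

\section{DPAS with precedence constraints}\label{sec:prec}

\subsection{A scheduling example}\label{sub:example}

In $1|prec|\sum C_j$, the job in position $t$ contributes its processing time to $n+1-t$ completion times. The problem is thus an instance of Theorem~\ref{thm:prec}, with
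\[
c_j(t)=(n+1-t)\,p_j .
\]
The argument of Section~\ref{sec:free} fails here for two reasons. Exchanging the positions of some jobs may break their constraints with other jobs. Also, an agent cannot check a constraint whose other job belongs to another agent.

\subsection{General formulation and structure of schedules}

We call the precedence constraints \emph{arcs}. We assume that $n$ is a power of two, after adding dummy jobs that are forced into the last positions. A restriction on the position of a job is always expressed by infinite costs.

\begin{lemma}[after \citealp{Tan}]\label{lem:degree}
In time $2^{\bigO(n/\log n)}$, we can list instances in which each job meets $\bigO(\log^4n)$ arcs. Every finite-cost solution of a listed instance solves the original instance at the same cost. Every finite-cost solution of the original instance is one of some listed instance.
\end{lemma}

\begin{proof}
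Let $H$ be the set of jobs with more than $\log^2n$ outgoing arcs. If $H\ne\emptyset$, guess the last job $x$ of $H$ and its position $t$. Let $Y$ be the set of out-neighbors of $x$. Restrict $H$ to positions at most $t$ and $Y$ to positions above $t$. Delete the arcs from $H$ to $Y$, which are now implied, and repeat.

The set $H$ only shrinks, so the successive sets $Y$ are disjoint. There are thus at most $n/\log^2n$ rounds, and at most $n\log^2n$ arcs remain. At most $n/\log^2n$ jobs then have more than $\log^4n$ incoming arcs. Guess their positions, and replace their arcs by restrictions on their neighbors. Each guess has $\bigO(\log n)$ bits.
\end{proof}

Fix a listed instance. Let $G$ be the undirected graph of its arcs, together with the edges of an arbitrary path through all the jobs. The added edges carry no constraint. The graph $G$ is connected and has maximum degree $\Delta=\bigO(\log^4n)$.

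Fix an optimal schedule $\pi$, if there is one of finite cost. The \emph{intervals of depth $i$} are the $2^i$ equal consecutive parts of $[n]$. The \emph{parent} of such an interval is the interval of depth $i-1$ that contains it. An \emph{$i$-component} is a connected component of the subgraph of $G$ induced by the jobs that $\pi$ places in one interval of depth $i$.

\paragraph{Two scales.}
Let $Z_i$ be the set of jobs whose $i$-component has fewer than $i$ jobs. These sets increase with $i$. Put $q_0=\lceil\log\log n\rceil$ and $q_{a+1}=q_a^{30}$. This sequence has $\Omega(\log^{(3)}n)$ terms below $\sqrt{\log n}$. Hence two consecutive ones, $q$ and $s=q^{30}$, satisfy
\[
|Z_s\setminus Z_q|\le\varepsilon n,\qquad\text{where }\varepsilon=\Theta(1/\log^{(3)}n).
\]
We guess $q$ and put $K=2^s$ and $k=q^{17}$. Note that $K=n^{o(1)}$, and that $\Delta$, $\log n$ and $s$ are all at most $2^{\bigO(q)}$. The $K$ intervals of depth $s$ are called \emph{blocks}.

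A job is \emph{loose} if it lies in $Z_q$, \emph{tied} if it lies outside $Z_s$, and \emph{exceptional} otherwise.

\paragraph{Atoms.}
A component is \emph{large} if it has at least $s$ jobs. The \emph{level} of a job $x$ is the least $i\in[q,s]$ for which its $i$-component is not large. Such an $i$ exists unless $x$ is tied, and tied jobs are given level $s$. The \emph{atom} of $x$ is its component at its level. We write $I(x)$ for the interval of that depth that contains $\pi(x)$.

The atoms partition the jobs. All jobs of an atom have the same level, the same interval and the same kind. A loose atom has level $q$ and fewer than $q$ jobs.

\begin{observation}\label{obs:atoms}
If an arc goes from $x$ to a job $y$ of another atom, then $I(x)$ lies entirely before $I(y)$.
\end{observation}

\begin{proof}
If one interval contained the other, both jobs would lie in the larger interval, and so in the same atom. The intervals are thus disjoint, and $\pi(x)<\pi(y)$ gives their order.
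\end{proof}

Consequently, we may move jobs within their intervals, as long as positions stay distinct and the arcs inside atoms are respected.

\paragraph{Loose jobs.}
A \emph{placed atom} is a triple $(C,I,\sigma)$. Here $C$ is a connected set of fewer than $q$ jobs, $I$ is an interval of depth $q$, and $\sigma:C\to I$ is an injection of finite cost that respects the arcs inside $C$.

\begin{lemma}\label{lem:loose}
In time $2^{\bigO(n/q)}$, we can list containers of $2^{\bigO(q^2)}n$ placed atoms with the following property. The loose jobs of $\pi$ can be rearranged within their intervals, on the same set of positions and at no greater cost, so that one container includes all their placed atoms.
\end{lemma}

\begin{proof}
Let $\Pcal$ consist of the sets of placed atoms with disjoint job sets and disjoint images. The signature is the set of pairs $(C,I)$ together with the union of the images. Property~\ref{prop:ex} holds.

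A connected set of fewer than $q$ jobs is spanned by a walk with fewer than $2q$ vertices. There are thus $2^{\bigO(q^2)}n$ pairs $(C,I)$, and quasi-polynomially many placed atoms. With $\ell=\lceil n/s\rceil$, the members of size at most $\ell$ have at most
\[
\bigl(2^{\bigO(q^2)}n/\ell\bigr)^\ell\,\bigl(en/(q\ell)\bigr)^{q\ell}=2^{\bigO(q^2\ell)}
\]
signatures. A lightest member with such a signature is found by dynamic programming over the subsets of its at most $q\ell$ positions. Lemma~\ref{lem:cont} applies with $d=2^{\bigO(q^2)}$.
\end{proof}

\paragraph{Other jobs.}
For a block $A$, let $\Ical_A$ contain all intervals of depth $q$, and all intervals of depth in $(q,s]$ whose parent contains $A$. Then $|\Ical_A|\le2^q+2s$. A \emph{marked walk} of $A$ is a walk in $G$ in which some vertex occurrences are marked with a member of $\Ical_A$.

\begin{lemma}\label{lem:walks}
We can give marked walks of at most $s$ vertices to the blocks so that the following hold.
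\begin{enumerate}
\item[(a)] There are at most $4n/s$ walks, and each block has at most $2^{\bigO(q)}n/K$ of them. Each job occurs at most $\Delta+1$ times in total.
\item[(b)] No loose job is marked. Every other job $x$ is marked exactly once, with $I(x)$.
\item[(c)] All jobs of a non-loose atom are marked by the same block. For a tied atom, this is the block in which it lies.
\end{enumerate}
\end{lemma}

\begin{proof}
We build a rooted forest on the atoms. Initially it consists of the tied atoms, as roots. We process the large $i$-components for $i=s-1,\dots,q$, and finally $G$ itself. Each processed set $Q$ is connected and is a union of atoms. If none of its atoms is in the forest, we make one of them a root. We then attach the missing atoms of $Q$ one at a time, each to an adjacent atom of $Q$ that is already in the forest.

Every tree has at least $s$ jobs. Moreover, a non-tied atom of level $i>q$ enters the forest when its $(i-1)$-component is processed, and all its ancestors lie in that component. Hence $\pi$ places all its ancestors in the parent of its interval.

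Now go through the forest from the leaves upwards. Whenever the remaining subtree of a non-root atom has at least $s$ jobs, cut it off. This yields at most $2n/s$ connected \emph{pieces}. A piece with top atom $C$ has at most $(1+\Delta s)|C|$ jobs.

Give each piece to a block $A$ in which $\pi$ places some job of its top atom. By the property of ancestors, $I(x)\in\Ical_A$ for all non-tied jobs $x$ of the piece. A tied atom is always a top atom, so its interval is $A\in\Ical_A$. The top atoms given to $A$ have at most $(1+s)n/K$ jobs in total, because each one either lies in $A$, or meets $A$ and has fewer than $s$ jobs. So $A$ receives $2^{\bigO(q)}n/K$ jobs.

Traverse a spanning tree of each piece $P$ depth-first. This walk has at most $2|P|$ vertices and visits each job at most $\Delta+1$ times. Mark the first occurrence of each non-loose job, and cut the walk into at most $\lceil2|P|/s\rceil$ walks of at most $s$ vertices. The total number of walks is at most $2n/s+2n/s$.
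\end{proof}

\subsection{Configurations}

We use $2K$ agents. There is one \emph{block agent} $A$ per block. We also divide the jobs arbitrarily into $K$ equal sets $V_B$, each with a \emph{local agent} $B$. A \emph{short walk} is a marked walk with at most $k$ vertices and at least one mark. We make the following guesses.
\begin{enumerate}
\item[(G1)] The set $U_0$ of the at most $\varepsilon n$ positions of the exceptional jobs, and a container from Lemma~\ref{lem:loose}.
\item[(G2)] The number $m_A\le2^{\bigO(q)}n/K$ of walks of each block $A$, with $\sum_Am_A\le4n/s$.
\item[(G3)] Numbers $m_{AB}$ of short walks, with $\sum_{A,B}m_{AB}\le4n/k$ and with $\sum_Am_{AB}\le(\Delta+1)n/K$ for each $B$.
\item[(G4)] A cost budget for each agent.
\end{enumerate}
Since $K=n^{o(1)}$ and the costs are moderate, there are $2^{\bigO(n/q+\varepsilon n\log(1/\varepsilon))}$ possibilities.

In a \emph{plan}, a block agent $A$ chooses $m_A$ marked walks of at most $s$ vertices, with no job marked twice. It \emph{places} each marked job at a position that lies both in its mark and in $A\cup U_0$. It cuts each walk after every $k$-th vertex and discards the parts that have no mark. It \emph{sends} to $B$ the resulting short walks that start in $V_B$. There must be exactly $m_{AB}$ of them.

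In a \emph{plan}, a local agent $B$ chooses, for each $A$, a set of $m_{AB}$ short walks of $A$ that start in $V_B$. We say that it \emph{receives} them. It also chooses disjoint placed atoms from the container whose least jobs lie in $V_B$, and \emph{places} their jobs accordingly. It \emph{holds} the jobs that it places and the jobs marked in the walks that it receives.

In either kind of plan, the jobs placed by the agent must respect the arcs among them, and their total cost must be within its budget.

\begin{definition}[Configuration]
A configuration is a choice of plans in which the received walks equal the sent walks, each job is held exactly once, and each position is used exactly once.
\end{definition}

In a configuration, each job $x$ is placed exactly once. Its \emph{tag} is the pair formed by the agent that places it and by its interval, namely its mark or the interval of its placed atom. The plan of the holder of $x$ determines this tag. An arc from $x$ to $y$ is \emph{bad} if different agents place $x$ and $y$, and the interval of $x$ does not lie entirely before that of $y$.

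\begin{lemma}\label{lem:config}
\begin{enumerate}
\item[(a)] A configuration with no bad arc gives a feasible schedule whose cost is at most the total budget.
\item[(b)] If the optimum is finite, some guess with total budget equal to the optimum admits such a configuration.
\item[(c)] For fixed $G$ and $q$, the configurations of all guesses yield a set $\Tcal$ of only $2^{\bigO(nq^2)}$ tag vectors.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Every arc is either checked by one agent or implied by the intervals.

(b) Rearrange the loose jobs as in Lemma~\ref{lem:loose}, and use the walks of Lemma~\ref{lem:walks}. The other jobs keep their positions in $\pi$. These lie in the marking block for tied jobs, and in $U_0$ for exceptional jobs. The bounds in (G2) and (G3) follow from Lemma~\ref{lem:walks}(a). Each atom is placed by a single agent, so Observation~\ref{obs:atoms} shows that all arcs are respected and that none is bad.

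(c) The tags of marked jobs are determined by a multiset of at most $4n/s$ pairs (block, marked walk). There are $nK2^{\bigO(qs)}$ such pairs, and hence $2^{\bigO(nq)}$ such multisets. Any other job has one of $2^q$ intervals and is placed by the local agent of a job within distance $q$. This leaves $2^{\bigO(q^2)}$ tags for it.
\end{proof}

\subsection{Filtering the bad arcs}

Comparing the tags along every arc would need too many tokens. We use a small number of tests to eliminate the configurations with many bad arcs. Those with few bad arcs will be removed by inclusion--exclusion.

\begin{lemma}\label{lem:filter}
In polynomial time, we can sample a function $\Phi$ of the tag vector that is either zero or of the form $\prod_{i=1}^m(1-T_i)^2$, with $m=\bigO(nq^3)$, such that the following hold.
\begin{enumerate}
\item[(a)] Each $1-T_i$ is a sum of $2^{\bigO(q)}$ products $\varphi(\tg x)\,\psi(\tg y)$, where $x,y$ are jobs and $\varphi,\psi$ take values in $\{0,\pm1\}$. Each job occurs in at most $2^{\bigO(q)}$ of these sums.
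\item[(b)] With probability at least $1-2^{-n}$, $\Phi$ vanishes on all vectors of $\Tcal$ that have at least $n/s^2$ bad arcs.
\item[(c)] On a fixed vector with no bad arc, $\Phi=1$ with probability at least $2^{-\bigO(n/q^2)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider an arc from $x$ to $y$, and let $a_x,a_y$ be the agents in their tags. Let $\alpha$ be the index of the last block in the interval of $x$, and $\beta$ the index of the first block in the interval of $y$. Write both with $s$ bits, most significant first. With brackets denoting indicators, the indicator that the arc is bad is
\[
\bigl(1-[a_x=a_y]\bigr)\Bigl(1-\sum_{i=1}^s[\alpha_{<i}=\beta_{<i}]\,[\alpha_i=0]\,[\beta_i=1]\Bigr).
\]
Let $J=\lceil\log(\Delta s^2)\rceil=\bigO(q)$. Take a uniformly random function $h$ with $(s+1)2^Jq^5$ possible values. Replace each of the $s+1$ comparisons $[\xi=\xi']$ between the two tags by $\sum_v[h(\xi)=v]\,[h(\xi')=v]$. This \emph{estimate} is a sum of $2^{\bigO(q)}$ products of the required form. For fixed tags, it is wrong with probability at most $2^{-J}q^{-5}$. For an edge of $G$ that is not an arc, the estimate is $0$.

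To sample a test $T$, choose $j$ uniformly in $\{0,\dots,J\}$. Draw $2^j$ independent uniform edges of $G$, and let $T$ be the sum of independent estimates for them. For fixed tags and edges, all these estimates are correct with probability at least $1-q^{-5}$.

Suppose that a vector has at least $n/s^2$ bad arcs. They form a fraction $p\ge1/(\Delta s^2)$ of the edges. For $j=\lfloor\log(1/p)\rfloor\le J$, exactly one draw is bad with probability
\[
2^jp\,(1-p)^{2^j-1}\ge1/(2e).
\]
Hence $T=1$ with probability $\Omega(1/q)$. By Lemma~\ref{lem:config}(c) and a union bound, $m=\bigO(nq^3)$ independent tests give~(b).

The expected number of drawn edges at any job is at most $\Delta m2^J/(n-1)=2^{\bigO(q)}$. By Chernoff's inequality, with probability at least $1/2$ every job meets at most $2^{\bigO(q)}$ drawn edges. If this fails, we output $\Phi=0$. Writing the constant $1$ as a product on one of the drawn edges of each test then gives~(a). Finally, the probability in (c) is at least $\frac12(1-q^{-5})^m$.
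\end{proof}

\subsection{Algorithm for precedence constraints}

\begin{lemma}\label{lem:sum}
Fix the guesses, a function $\Phi$ from Lemma~\ref{lem:filter}, and prescribed tags for some of the jobs. The sum of $\Phi$ over the configurations with these tags can be computed in time $2^{\bigO(n/q+\varepsilon n)}$.
\end{lemma}

\begin{proof}
Assume that $\Phi$ is not the zero function. Discard the local plans that contradict the prescribed tags. We build a token system on the $2K$ agents with four kinds of tokens. The positions in $U_0$ form the set $U_0$ of the system, and all other tokens form $U$.

\emph{Positions.} An agent takes the positions that it uses. A position outside $U_0$ is available to one block agent. Each placed atom is available to one local agent and uses fewer than $q$ positions. So the sum of $D_u$ over these tokens is $2^{\bigO(q^2)}n$.

\emph{Jobs.} A local agent takes the jobs that it holds. These lie within distance $k$ of $V_B$, so $D_u\le2^{\bigO(qk)}$.

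\emph{Messages.} Let $N_B$ be the number of short walks of a block that start in $V_B$. We encode the set sent from $A$ to $B$ with $\lceil\log\binom{N_B}{m_{AB}}\rceil$ bits and create one token per bit. Agent $A$ takes the tokens at which its code is $1$, and agent $B$ takes those at which its code is $0$. These tokens are partitioned exactly when the two sets agree. Here $D_u\le2$. Since $\sum_{A,B}N_B\le nK2^{\bigO(qk)}$, the number of these tokens is at most
\[
K^2+\log\binom{\sum_{A,B}N_B}{\sum_{A,B}m_{AB}}=\bigO(ns/k+nq)=\bigO(nq^{13}).
\]

\emph{Tests.} Write each of the $2m$ factors of $\Phi$ as $\sum_a\varphi_a(\tg x_a)\,\psi_a(\tg y_a)$, where $a$ is a string of $c=\bigO(q)$ bits. For this factor, create two tokens $\mathsf L,\mathsf R$ and the tokens $(i,b)\in[c]\times\{0,1\}$. The holder of $x_a$ may take $\mathsf L$ and all $(i,a_i)$, and then multiplies its weight by $\varphi_a(\tg x_a)$. The holder of $y_a$ may take $\mathsf R$ and all $(i,1-a_i)$, and then multiplies its weight by $\psi_a(\tg y_a)$. These tokens are partitioned exactly when one role of each type is taken, with the same $a$. Summing over $a$ reproduces the factor. There are $\bigO(nq^4)$ test tokens. A factor involves $2^{\bigO(q)}$ jobs, so $D_u\le2^{\bigO(qk)}$.

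An option is a plan, together with a choice of roles for a local agent, in which no token is taken twice. Its weight is the product of the weights of its roles. The value of the system is the required sum.

By (G2), (G3) and Lemma~\ref{lem:filter}(a), an option involves $2^{\bigO(q)}n/K$ walks, placed atoms and roles. Each of these has a description of $2^{\bigO(q)}$ bits and accounts for $2^{\bigO(q)}$ tokens. As $K=2^{q^{30}}$, all options can be listed in time $2^{\bigO(n/q)}$. As $N\ge n$, we can take $\Lambda=2^{\bigO(q)}$, and $2K\le N^{1/5}$.

Using concavity for the positions, the left side of~\eqref{eq:eta} is
\[
\bigO\Bigl(n\sqrt{q^2/s}+nq^4\sqrt{qk/s}+nq^{13}\sqrt{q/s}\Bigr)=\bigO(nq^{-3/2}).
\]
Choose $\eta$ so that~\eqref{eq:eta} is an equality. Then $(s+1)^{-1/2}\le\eta\le1/2$, and so $\eta N\log^2(1/\eta)=\bigO(n/q)$. Lemma~\ref{lem:count} completes the proof.
\end{proof}

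\begin{proof}[Proof of Theorem~\ref{thm:prec}]
For each instance of Lemma~\ref{lem:degree} and each $q$, we sample $\lceil2^{n/q}\rceil$ independent functions $\Phi$. For each of them and each guess (G1)--(G4), we compute
\begin{equation}\label{eq:ie}
Z=\sum_{F}(-1)^{|F|}\sum_{\kappa}\Phi(\kappa).
\end{equation}
Here $F$ ranges over the sets of fewer than $n/s^2$ arcs, and $\kappa$ over the configurations in which all arcs of $F$ are bad. We return the least total budget for which some $Z$ is positive, or $+\infty$ if there is none.

To compute $Z$, we enumerate $F$ and the tags of its endpoints, and we apply Lemma~\ref{lem:sum} whenever these tags make all arcs of $F$ bad. A tag has $\bigO(s)$ bits and there are at most $\Delta n$ arcs, so there are $2^{\bigO(n/s)}$ calls. The whole algorithm takes time
\[
2^{\bigO(n/q_0+\varepsilon n\log(1/\varepsilon))}=2^{\bigO(n\log^{(4)}n/\log^{(3)}n)}.
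\]

We draw $2^{o(n)}$ functions in total. With probability $1-o(1)$, all of them satisfy the conclusion of Lemma~\ref{lem:filter}(b). Assume that they do, and consider the contribution of one configuration to~\eqref{eq:ie}. If it has at least $n/s^2$ bad arcs, then $\Phi=0$. If it has fewer, every subset of its bad arcs occurs as $F$. The signs then cancel unless there is no bad arc.

Thus $Z$ is the sum of $\Phi\ge0$ over the configurations with no bad arc. By Lemma~\ref{lem:config}(a), the output is at least the optimum. By Lemma~\ref{lem:filter}(c), with probability $1-o(1)$ some sampled $\Phi$ equals $1$ on the configuration of Lemma~\ref{lem:config}(b), taken in a listed instance that retains an optimal solution. The output then equals the optimum.
\end{proof}

\section{Application to the scheduling literature}\label{sec:app}

All data and costs in this section are moderate.

\subsection{Scheduling with precedence constraints}

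Subsection~\ref{sub:example} gives the first row of Table~\ref{tab}.

\begin{corollary}
For moderate processing times, a bounded-error algorithm solves $1|prec|\sum C_j$ in time $2^{o(n)}$.
\end{corollary}

Arbitrary position costs can also express longer jobs and several machines.

\begin{corollary}\label{cor:shop}
Consider $n$ non-preemptive jobs, each assigned to one of $m$ machines, with precedence constraints and moderate costs $\phi_j(C_j)$. Jobs start at integer times and finish by time $T$. If $mT=\bigO(n)$, a bounded-error algorithm finds an optimal schedule in time $2^{o(n)}$.
\end{corollary}

\begin{proof}
We may assume that $\sum p_j\le mT$. Create $T$ rounds. Each consists of $m$ work positions followed by $m$ marker positions, one of each kind per machine. Replace job $j$ by a chain of $2p_j$ unit jobs, restricted alternately to the work and marker positions of its machine. If $i$ precedes $j$, the last marker of $i$ precedes the first unit of $j$. Add free dummy jobs to reach $2mT$ jobs.

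Let $a$ and $b$ be the rounds of the first and last members of the chain of $j$. Its work units lie in distinct rounds. So $b-a\ge p_j-1$, with equality only if they fill the rounds $a,\dots,b$. Let $M$ exceed every finite total cost. Charge $M(T-a)$ to the first member and $Mb+\phi_j(b)$ to the last. If a feasible schedule exists, every optimal solution has $b-a=p_j-1$ for all jobs, and such solutions correspond to feasible schedules. We apply Theorem~\ref{thm:prec}.
\end{proof}

With $m=1$, this solves $1|prec|\sum w_jC_j$ when $\sum p_j=\bigO(n)$. The objective is the sum of $p_iw_j$ over the pairs in which $i$ is not after $j$. It is unchanged when we exchange $p$ with $w$ and reverse both the order and the arcs. The case $\sum w_j=\bigO(n)$ follows.

\citet{Grange} propose the three-machine job shop as a next target. Taking operations as jobs, Corollary~\ref{cor:shop} minimizes the makespan of a job shop in time $2^{o(n)}$ when it has a fixed number of machines, $n$ operations and total processing time $\bigO(n)$.

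\subsection{Scheduling with deadlines and release dates}

Recurrence~\eqref{eq:dpas} uses $\sum p_j$ slots, and a deadline is an infinite cost. Theorem~\ref{thm:free} thus gives the third row of Table~\ref{tab}. Release dates may be far apart, so the last row needs one more step.

\begin{corollary}
For nondecreasing moderate costs $\phi_j$ and $\pmax\le n^{o(1)}$, the problem $1|r_j|\sum\phi_j(C_j)$ can be solved deterministically in time $2^{o(n)}$.
\end{corollary}

\begin{proof}
Put $p=\pmax$, and take an optimal integral schedule with the least sum of start times. Split it into runs at the idle periods of length at least $p$. A run of $b$ jobs that starts at time $a$ ends by time $a+2pb$. All its jobs are released after $a-p$, since otherwise one of them could be moved to start at $a-p$.

Each run thus lies in an interval with integer endpoints that, for some $b\ge1$, has length $3pb$ and contains the release dates of at least $b$ jobs. Take a minimal subfamily of these intervals that has the same union. It covers each point at most twice, so the union has length at most $6pn$. We compute this union, keep only its slots, and apply Theorem~\ref{thm:free} with $D=6p$.
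\end{proof}

\subsection{Longer horizons}

The next observation explains why the generic result stops at $n^{1+o(1)}$ slots. We know of no subexponential algorithm for Set Cover with polynomially many sets of unrestricted size.

\begin{observation}
Suppose that, for every fixed $c$, recurrence~\eqref{eq:dpas} with $\sum p_j\le n^c$ and costs in $\{0,1\}$ can be evaluated in time $2^{o(n)}$. Then Set Cover with $n$ elements and polynomially many sets can be solved in time $2^{o(n)}$.
\end{observation}

\begin{proof}
Let the sets be $S_1,\dots,S_m\subseteq[n]$, and let $g\le\min(m,n)$. Divide time into $m$ windows of $n+1$ slots. Each window consists of a \emph{gate} followed by one slot per element. Jobs cost $0$ where they are allowed, and $1$ elsewhere. There are three kinds of jobs.
\begin{itemize}
\item Each element $u$ has a unit job, allowed in slot $u$ of window $i$ whenever $u\in S_i$.
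\item There are $g$ unit jobs that are allowed only in gates.
\item A \emph{filler} is allowed if it ends at the end of a window, or if it lies inside one window and avoids its gate.
\end{itemize}
Let $B=\lceil\sqrt{n+1}\rceil$. Fillers have lengths $aB^b$ or $(n+1)aB^b$, with $1\le a<B$ and $b=\bigO(1)$. We guess how many fillers there are of each length, with $\bigO(n)$ fillers in all and total processing time $m(n+1)$. There are $2^{\bigO(\sqrt n\log n)}$ guesses.

A cover by $g$ sets places the unit jobs in allowed slots. What remains consists of $\bigO(n)$ gaps inside windows and runs of whole windows. Writing their lengths in base $B$, we fill each with $\bigO(1)$ fillers. Conversely, an allowed filler that covers a gate covers its whole window. In a schedule of cost zero, every window with an element job therefore contains a gate job. These windows give a cover by at most $g$ sets.
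\end{proof}

\section{Conclusion}

For moderate data, classical subexponential time suffices for $1|prec|\sum C_j$. It also suffices for arbitrary costs with precedence constraints on a linear horizon, and for arbitrary costs with independent jobs on a horizon of $n^{1+o(1)}$ slots. In these regimes, a quantum algorithm with exponential part $1.728^n$ has no asymptotic advantage.

We have not settled the case of arbitrary polynomially bounded data for $1||\sum w_jT_j$, for $1|prec|\sum w_jC_j$ or for the three-machine flowshop. It would also be worthwhile to remove the bound on the length of the numbers, and to enlarge the saving in Theorem~\ref{thm:prec}, which is limited by the number of exceptional jobs.

\appendix
\section{Useful upper bounds}\label{app}

For $1\le t\le N$ and nonnegative integers $N_i,t_i$, we have
\[
\sum_{i\le t}\binom Ni\le\Bigl(\frac{eN}{t}\Bigr)^t
\qquad\text{and}\qquad
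\prod_i\binom{N_i}{t_i}\le\binom{\sum_iN_i}{\sum_it_i}.
\]
A set of size $N$ has $\binom{N+t}{t}$ multisets of size at most $t$.

If $X$ is a sum of at most $s$ independent fair bits, Hoeffding's inequality gives $\Pr[|X-\mathbb EX|>d]\le2\exp(-2d^2/s)$. If $X$ is a sum of independent indicators and $t\ge6\,\mathbb EX$, Chernoff's inequality gives $\Pr[X\ge t]\le2^{-t}$.

\end{document}
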